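\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}

\newtheorem{defi}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\toP}{\xrightarrow{P}}

\begin{document}

\title{Sparse Matching Is Reweighted Dense Matching:\\ A Short Proof via Sample Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Transformer-based matcher can be reweighted by the detection probabilities of its features.
Fan and Lang proved that the reweighted network is the limit of the original network on long random sequences of keypoints.
This paper gives a short proof.
On every finite sample, the original network computes exactly what the reweighted network computes when the weights are the sample frequencies.
The reweighted network is continuous in its finitely many weights, so the theorem follows from one application of the law of large numbers.
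A single lemma handles attention, Sinkhorn iterations and dual-softmax, with no error estimate for any layer.
The convergence obtained is uniform over the keypoints, and it also holds for the fully converged Sinkhorn assignment.
\end{abstract}

\section{Introduction}

Feature matching finds corresponding points in two images and underlies camera pose estimation and visual localization.
A sparse matcher works on detected keypoints, whereas a dense matcher works on a whole feature map.
Fan and Lang~\cite{fan} connect the two by inserting detection probabilities into the attention and matching functions.
Their main result states that the original network, applied to more and more independently sampled keypoints, converges in probability to this reweighted network.
It consists of their Theorem~2 for the Transformer, which rests on their Theorem~1 for one layer, and their Theorem~3 for the matching function.

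Their proof takes a limit inside every layer.
Tokens are no longer independent after the first layer, so a list of probabilistic hypotheses has to be carried through the network.
A second induction then carries four limits through the Sinkhorn algorithm.

We observe that no limit is needed inside the network.
A matcher combines different keypoints only by averaging, and an average over the sample is an average over the feature map, weighted by the sample frequencies $\hat p$.
Thus the sparse output and its claimed limit are two values of one continuous function, taken at $\hat p$ and at the detection probabilities $p$.
It only remains to note that $\hat p\to p$.

This paper contributes the following:
\begin{itemize}
\item We prove the Transformer theorem directly from an exact identity for finite samples, without using the single-layer theorem;
\item We show that the same identity covers both matching functions, so that they need no induction of their own;
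\item We recover all three theorems of~\cite{fan}, including signed similarities, merely continuous activations, zero probabilities and unrelated sample sizes.
\end{itemize}

\section{Related Work}

\subsection{Sparse and Dense Matching}
SuperGlue~\cite{superglue} combined attention with a Sinkhorn layer that has a dustbin for unmatched points.
LightGlue~\cite{lightglue} made this sparse design more efficient, and LoFTR~\cite{loftr} applied linear attention and dual-softmax to dense features.
The sampling model, the reweighted matcher and the limit theorems considered here are due to Fan and Lang~\cite{fan}.
Their proof already groups equal tokens, as a step in computing the limit of each layer.

\subsection{Weighted Attention and Transport}
Bolya et al.~\cite{tome} noted that weighting a key by a multiplicity has the same effect as repeating it.
This is the single-layer form of our identity.
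Vuckovic et al.~\cite{vuckovic} and Sander et al.~\cite{sander} viewed attention as a function of the empirical measure of the tokens, and Furuya et al.~\cite{furuya} studied deep networks in this form.
Writing a transport plan as a density relative to its marginals is standard in entropic optimal transport.
The stability of such plans is known in far greater generality than we need~\cite{nutz}.

\subsection{Length Generalization}
Wasserstein estimates for attention were given in~\cite{vuckovic,castin}.
Baptista et al.~\cite{baptista} and Cole et al.~\cite{cole} derived sampling limits for deep softmax Transformers, including token laws with unbounded support.
Levin et al.~\cite{levin} formulated the general principle that compatibility across sizes and continuity in a limit space imply transfer between sizes.
Our proof follows this principle, with a finite-dimensional space of weights in the role of the limit space.
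Describing a network by entrywise maps and averages is also a known device, used in Tensor Programs~\cite{yang} and in the term language of Adam-Day et al.~\cite{adamday}.
We claim none of these ideas as new.
Our contribution is the short proof that results from combining them on a finite feature map.

\section{Methodology}

We first state one lemma about computations built from averages.
We then write down the attention and matching functions and state the three theorems, numbered as in~\cite{fan}.
All proofs are given in the Appendix.

\subsection{Preliminaries}
Write $[n]=\{1,\dots,n\}$.
For an image $I\in\{A,B\}$, let $F_I^*$ be the finite sequence of all its $n_I^*$ feature points, each a vector consisting of a position and a descriptor.
A \emph{sample} $F_I$ of length $n_I$ is given by labels $k^*\in[n_I^*]$, $k\in[n_I]$, through $F_{I,k}=F^*_{I,k^*}$.
Its frequencies are $\hat p_I(s)=|\{k:k^*=s\}|/n_I$.
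Collecting equal terms gives, for every function $f$,
\begin{equation}\label{eq:count}
\frac1{n_I}\sum_{k=1}^{n_I}f(k^*)=\sum_{s=1}^{n_I^*}\hat p_I(s)f(s).
\end{equation}
If the labels are i.i.d.\ with detection probabilities $p_I$, then
\begin{equation}\label{eq:lln}
\mathbb E\|\hat p_I-p_I\|^2=\sum_s\frac{p_I(s)(1-p_I(s))}{n_I}\le\frac1{n_I}.
\end{equation}
Hence $\hat p=(\hat p_A,\hat p_B)$ converges in probability to $p=(p_A,p_B)$ as $n_A,n_B\to\infty$ in any manner.

An \emph{array} is a family of vectors with at most two indices, each running over the points of one image.
We write formulas with two indices and omit any that are absent.

\begin{defi}
An \emph{averaging computation} takes two sequences of vectors as input arrays, with weights $w=(w_A,w_B)$ on their points.
It forms new arrays by a fixed finite list of steps of two kinds:
\begin{itemize}
\item an \emph{entrywise step} applies a fixed continuous function with open domain to corresponding entries of earlier arrays, as in $Z_{i,j}=\Phi(X_i,Y_j,U_{i,j})$;
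\item an \emph{averaging step} forms $Z_j=\sum_k w_I(k)U_{k,j}$, where $k$ runs over the points of image $I$.
\end{itemize}
The computation is \emph{defined} if every function is evaluated within its domain.
\end{defi}

For an array of such a computation, let $Z$ denote its value in the \emph{sparse run}, on $F_A,F_B$ with uniform weights.
Let $Z^w$ denote its value in the \emph{dense run}, on $F_A^*,F_B^*$ with weights $w$.
The following lemma involves no randomness.

\begin{lemma}\label{lem}
Every averaging computation has these properties.

(i) If the dense run with weights $\hat p$ is defined, then so is the sparse run, and every array satisfies
\begin{equation}\label{eq:exact}
Z_{i,j}=Z^{\hat p}_{i^*,j^*}.
\end{equation}

(ii) The dense run is defined on an open set of inputs and weights, and every array is continuous on that set.
\end{lemma}

\subsection{Reweighted Attention}

\begin{defi}
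Given keys $\mathbf K_k$, values $\mathbf V_k$ and weights $w(k)$, the reweighted attention layer updates a query $\mathbf Q_j$ by
\begin{equation}\label{eq:att}
\begin{split}
c^h_{k,j}&=\delta(\mathbf W_K^h\mathbf K_k,\mathbf W_Q^h\mathbf Q_j),\\
\mathbf Q_j'&=\mathrm{FF}\bigg(\mathbf Q_j+\sum_{h=1}^H\mathbf W_{VO}^h
\frac{\sum_k w(k)\,c^h_{k,j}\mathbf V_k}{\sum_k w(k)\,c^h_{k,j}}\bigg).
\end{split}
\end{equation}
Here $\delta$ is a continuous real-valued similarity, and
$\mathrm{FF}(\mathbf y)=\mathbf y+\mathbf W_2\mathrm{Act}(\mathbf W_1\mathbf y+\mathbf b_1)+\mathbf b_2$
with $\mathrm{Act}$ continuous.
\end{defi}

Uniform weights cancel in~\eqref{eq:att} and give the original layer.
Continuity of $\delta$ is used implicitly in~\cite{fan}, and it holds for the softmax and linear similarities considered there.
Section~\ref{sec:scope} shows that it cannot be omitted.

We do not assume that $\delta$ is positive.
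We only assume that the claimed limit makes sense, that is, no denominator vanishes in the dense run with weights $p$.
By Lemma~\ref{lem}, the sparse outputs below are then defined with probability tending to one, and our identities refer to that event.

\begin{theorem}\label{thm:layer}
Fix queries $\mathbf Q_t^*$, $t\in[n^*]$, key--value pairs $\mathbf U_s^*=(\mathbf K_s^*,\mathbf V_s^*)$, $s\in[m^*]$, and a probability vector $p$ on $[m^*]$.
Give each query index $j\ge1$ a label $j^*\in[n^*]$ and each key index $k\ge1$ a label $k^*\in[m^*]$, possibly at random.
Suppose that, as $m,n\to\infty$:

(a) $\mathbf Q^{(n)}$ consists of $n$ random queries, and $\mathbf U^{(m)}$ consists of $m$ random key--value pairs;

(b) $\mathbf Q_j^{(n)}\toP\mathbf Q^*_{j^*}$ for every $j$;

(c) $\mathbf U_k^{(m)}\toP\mathbf U^*_{k^*}$ for every $k$;

(d) pairs of $\mathbf U^{(m)}$ with the same label are equal, and the label frequencies of $\mathbf U^{(m)}$ satisfy $\hat p\toP p$.

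Let $\mathbf Q'^{(m,n)}$ be the output of the original layer on $\mathbf Q^{(n)},\mathbf U^{(m)}$, and let $\mathbf Q'^{*}$ be the output of the layer with weights $p$ on $\mathbf Q^*,\mathbf U^*$.
Then $\mathbf Q'^{(m,n)}_j\toP\mathbf Q'^{*}_{j^*}$ for every $j$.
\end{theorem}

A matching Transformer $\mathrm{TF}$ embeds each feature point separately and then applies finitely many self- or cross-attention layers.
It returns the feature points with their descriptors replaced by the final tokens.
In the reweighted version $\mathrm{TF}^{w}$, each layer uses the weights of the image that supplies its keys.
Write $\mathrm{TF}_{i,j}$ for the pair formed by output $i$ of image $A$ and output $j$ of image $B$.

\begin{theorem}\label{thm:tf}
Let $F_A,F_B$ be i.i.d.\ samples from $F_A^*,F_B^*$ with probabilities $p_A,p_B$.
As $n_A,n_B\to\infty$,
\begin{equation}\label{eq:main}
\max_{i,j}\big\|\mathrm{TF}_{i,j}(F_A,F_B)-\mathrm{TF}^{p}_{i^*,j^*}(F_A^*,F_B^*)\big\|\toP0 .
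\end{equation}
\end{theorem}

Fixing $i$ and $j$ gives Theorem~2 of~\cite{fan}.

\subsection{Reweighted Matching Function}
Let $S_{i,j}$ be the inner product of the final descriptors of point $i$ in $A$ and point $j$ in $B$.
With $z_{i,j}=\exp S_{i,j}$, the reweighted dual-softmax assignment is\footnote{In Eq.~(16) of~\cite{fan}, the entries of $z$ in the two sums are interchanged, so that their index ranges do not fit. We use the intended formula, which reduces to ordinary dual-softmax for uniform weights.}
\begin{equation}\label{eq:ds}
P_{i,j}=\frac{w_A(i)\,w_B(j)\,z_{i,j}^2}{\sum_k w_A(k)z_{k,j}\;\sum_l w_B(l)z_{i,l}}.
\end{equation}

For optimal transport, give the dustbin the index $0$ and set $w_A(0)=w_B(0)=1$.
Let $\alpha$ be the dustbin score and $\varepsilon>0$ the regularization.
Put $G_{i,j}=\exp(S_{i,j}/\varepsilon)$ for $i,j\ge1$, and let every entry of $G$ in row or column $0$ be $\kappa=\exp(\alpha/\varepsilon)$.
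As in~\cite{fan}, the Sinkhorn algorithm starts from $u=w_A$, $v=w_B$, repeats
\[
u_i\leftarrow \frac{w_A(i)}{(Gv)_i},\qquad v_j\leftarrow \frac{w_B(j)}{(G^\top u)_j}
\]
$T$ times, and returns $P_{i,j}=u_iG_{i,j}v_j$.
We also allow $T=\infty$, meaning the limit of these assignments.

\begin{theorem}\label{thm:match}
In the setting of Theorem~\ref{thm:tf}, follow the Transformer by dual-softmax, or by optimal transport with a fixed $T\le\infty$.
Let $P$ be the assignment of the original network on $F_A,F_B$, and let $P^w$ be that of the network with weights $w$ on $F_A^*,F_B^*$.
For all $s\in[n_A^*]$ and $t\in[n_B^*]$,
\begin{equation}\label{eq:match}
\sum_{k^*=s,\;l^*=t}P_{k,l}\;=\;P^{\hat p}_{s,t}\;\toP\;P^{p}_{s,t}.
\end{equation}
\end{theorem}

Taking the Transformer to be the identity gives Theorem~3 of~\cite{fan}, in which the aggregated features are sampled directly.
The general case is the statement for the whole matcher.

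\section{Analysis}

\subsection{Comparison with Earlier Proofs}
The proof in~\cite{fan} computes the limits of the numerator and denominator of an attention head under conditions (a)--(d), and re-establishes those conditions at each depth.
It then repeats the limiting argument for the two Sinkhorn vectors and their dustbin entries, dividing by the detection probabilities, and leaves dual-softmax to analogy.
Here one deterministic induction, whose only calculation is~\eqref{eq:count}, replaces these arguments.
Probability enters Theorems~\ref{thm:tf} and~\ref{thm:match} only through~\eqref{eq:lln}.

The measure-theoretic route~\cite{vuckovic,castin,baptista,cole} follows the law of the tokens, which is pushed forward at every layer.
It therefore needs a metric on measures, control of their supports or tails, and a stability estimate for attention.
These estimates use positive kernels and Lipschitz maps, and a matching layer would need a further argument.
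We instead index every token by its original feature point.
The index set is then finite and is the same at every depth, so continuity can be read from the formulas.
The price is that our argument is confined to the finite feature maps of~\cite{fan}, whereas those works also treat continuous token laws.

\subsection{Scope of the Argument}\label{sec:scope}
LayerNorm and rotary encodings of keypoint positions are entrywise steps, so the proofs cover them unchanged.
Independence is used only to obtain $\hat p\to p$, and almost sure convergence of the frequencies gives almost sure convergence in~\eqref{eq:main} and~\eqref{eq:match}.
If the entrywise functions are locally Lipschitz and $T<\infty$, the dense run is locally Lipschitz in $w$.
By~\eqref{eq:lln}, both errors are then $O_P(n_A^{-1/2}+n_B^{-1/2})$ for a fixed network and image pair.

Without continuity of $\delta$, Theorem~\ref{thm:tf} is false.
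Take scalar tokens, one head, $\mathbf W_{VO}=1$ and $\mathrm{FF}$ the identity.
Let $\delta(x,y)$ be $2$ if $x=1/2$ and $1$ otherwise.
Apply two self-attention layers, with $\mathbf W_K=0$ and then $\mathbf W_K=1$, to the tokens $0,1$ with weights $1-\theta,\theta$.
The first layer returns $\theta,1+\theta$.
The second adds $2\theta$ to each token if $\theta\ne1/2$, and adds $5/6$ if $\theta=1/2$.
Under $p=(1/2,1/2)$, the sample frequency tends to $1/2$ but equals it with vanishing probability.
The sparse increment therefore tends to $1$ rather than $5/6$.

\section{Conclusion}
A matcher on sampled keypoints coincides with the dense matcher reweighted by the sample frequencies.
The limit theorems of Fan and Lang follow from this identity, the continuity of a finite composition, and the law of large numbers.

\appendices

\section*{Proof of Lemma~\ref{lem}}
\begin{proof}
(i) We use induction on the steps.
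The inputs satisfy~\eqref{eq:exact} by the definition of a sample.
An entrywise step applies the same function to the same arguments in both runs.
For an averaging step, \eqref{eq:count} gives
\[
Z_j=\frac1{n_I}\sum_k U^{\hat p}_{k^*,j^*}=\sum_s\hat p_I(s)\,U^{\hat p}_{s,j^*}=Z^{\hat p}_{j^*}.
\]

(ii) The dense run is a finite composition of continuous maps with open domains, since an averaging step is a finite sum of products.
\end{proof}

\section*{Proof of Theorem~\ref{thm:layer}}
This theorem is included for completeness and is not used in the other proofs.
\begin{proof}
Let $\widetilde{\mathbf U}_s$ be the common value of the pairs of $\mathbf U^{(m)}$ with label $s$, or $\mathbf U_s^*$ if there are none.
Let $\tau\le\infty$ be the first index with label $s$.
For $\eta>0$ and $m\ge M$,
\begin{multline*}
\Pr(\|\widetilde{\mathbf U}_s-\mathbf U_s^*\|>\eta)\le\Pr(M<\tau<\infty)\\
+\sum_{k\le M}\Pr(\|\mathbf U_k^{(m)}-\mathbf U^*_{k^*}\|>\eta).
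\end{multline*}
Letting $m\to\infty$ and then $M\to\infty$ shows that $\widetilde{\mathbf U}\toP\mathbf U^*$.

Write $L(\mathbf q,\mathbf U,w)$ for the output of~\eqref{eq:att} on a single query $\mathbf q$.
This is an averaging computation whose averaging steps are the sums over $k$.
Since $\mathbf U^{(m)}$ is a sample of $\widetilde{\mathbf U}$, Lemma~\ref{lem}(i) gives
$\mathbf Q'^{(m,n)}_j=L(\mathbf Q_j^{(n)},\widetilde{\mathbf U},\hat p)$.
By Lemma~\ref{lem}(ii), $L$ is defined and continuous near each of the finitely many points $(\mathbf Q_t^*,\mathbf U^*,p)$.
With (b) and (d), the output thus converges in probability to $L(\mathbf Q^*_{j^*},\mathbf U^*,p)=\mathbf Q'^{*}_{j^*}$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:tf}}
\begin{proof}
The embedding acts on each point separately, so we may take the positions and embedded tokens as the inputs.
In~\eqref{eq:att}, the sums over $k$ are averaging steps and everything else is entrywise.
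The Transformer is therefore an averaging computation.
By Lemma~\ref{lem}(i), the left side of~\eqref{eq:main} is at most
\[
\max_{s,t}\big\|\mathrm{TF}^{\hat p}_{s,t}(F_A^*,F_B^*)-\mathrm{TF}^{p}_{s,t}(F_A^*,F_B^*)\big\|.
\]
By Lemma~\ref{lem}(ii), this is a fixed function of $\hat p$ that is continuous near $p$ and zero at $p$.
It tends to zero in probability by~\eqref{eq:lln}.
\end{proof}

\section*{Proof of Theorem~\ref{thm:match}}
\begin{proof}
The Sinkhorn vectors are $u_i=w_A(i)f_i$ and $v_j=w_B(j)g_j$, where $f$ and $g$ start at $1$ and are updated by
\[
\begin{split}
f_i&\leftarrow\Big(\kappa g_0+\sum_{l\ge1}w_B(l)\,G_{i,l}\,g_l\Big)^{-1},\\
g_j&\leftarrow\Big(\kappa f_0+\sum_{k\ge1}w_A(k)\,G_{k,j}\,f_k\Big)^{-1}.
\end{split}
\]
All denominators are positive.
These updates consist of averaging and entrywise steps, with $f_0$ and $g_0$ treated as arrays without an index.
Hence, for finite $T$ and $i,j\ge1$,
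\[
P_{i,j}=w_A(i)\,w_B(j)\,R_{i,j},
\]
where $R_{i,j}=f_iG_{i,j}g_j$ is an array of an averaging computation.
The dual-softmax assignment~\eqref{eq:ds} already has this form, with $R_{i,j}$ equal to $z_{i,j}^2$ divided by two averages.
In both cases Lemma~\ref{lem}(i) gives
\[
\sum_{k^*=s,\;l^*=t}\frac{R_{k,l}}{n_An_B}=\hat p_A(s)\,\hat p_B(t)\,R^{\hat p}_{s,t}=P^{\hat p}_{s,t}.
\]
This tends in probability to $P^p_{s,t}$ by Lemma~\ref{lem}(ii) and~\eqref{eq:lln}.

It remains to treat $T=\infty$, which the induction in~\cite{fan} does not reach.
This assignment is well defined by Sinkhorn's theorem~\cite{sinkhorn}: given a positive matrix $G$ and positive row and column sums with equal totals, exactly one matrix $(x_sG_{s,t}y_t)$ with $x,y>0$ has these sums, and alternate normalization converges to it from any positive initial scaling.
Rows and columns with prescribed sum zero vanish and can be deleted, so we may allow zero sums and $x,y\ge0$.

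The equality in~\eqref{eq:match} persists as $T\to\infty$, so we only need continuity of $P^w$ as the probability vectors $w$ tend to $p$.
The entries of $P^w$ lie in $[0,1]$, and its scaled form gives
\[
\kappa\,P^w_{0,0}\,P^w_{s,t}=P^w_{s,0}\,G^w_{s,t}\,P^w_{0,t}\qquad(s,t\ge0).
\]
Since $G^w\to G^p$, any limit point $\Pi$ of $P^w$ satisfies the same equations with $G^p$, and it has the row and column sums of $P^p$.
Row $0$ and column $0$ of $\Pi$ each have sum one, so the right side is positive for some $s,t$.
Thus $\Pi_{0,0}>0$, and dividing by $\kappa\Pi_{0,0}$ exhibits $\Pi$ as a scaling of $G^p$.
Uniqueness gives $\Pi=P^p$, and therefore $P^w\to P^p$.
\end{proof}

\end{document}
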